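# Keeping Always-Loaded Context Near-Optimal: Tight Bounds for a Growing Pool under an Edit Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

A context file such as `AGENTS.md` is chosen from a pool of instructions that keeps growing, while a reviewer approves only a few edits at a time. We ask how close to optimal the file can be kept in the shared-dilution model of Liu, Yang and Zhao (2026), when every parameter is known. Let $n$ be their bound on the optimal file size, and allow $m$ edits per new candidate.

The answer is a staircase. For $m=n^\gamma$ with $1/k<\gamma<1/(k-1)$, the best randomized policy guarantees, in the limit, exactly $1/k$ of the current optimum. The best deterministic policy guarantees only $\Theta(\sqrt{m/n})$. When tokens are cheap, the deterministic guarantee becomes a second staircase, which we compute from the dilution curve. For multinomial logit, its $k$-th step is the root of $(1-\alpha)^{k-1}=\alpha$. The cap alone also causes regret $\Theta(\sqrt{Tn/m})$ over $T$ arrivals. In contrast, if unused edits can be saved, a constant allowance keeps the file within a factor $1-\varepsilon$ of optimal.

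## 1 INTRODUCTION

Consider a repository whose `AGENTS.md` holds two hundred minor style rules, each worth slightly more than its tokens. A failed release reveals one rule that matters more than all of them together. Adding it takes one edit. Clearing away the rules that distract the agent from it takes two hundred, and the reviewer will approve five. A curator who expected this would have kept the file shorter than was optimal at the time.

Liu, Yang and Zhao (2026) model such a file as an assortment whose items compete for attention. They show that the optimal file has at most $n$ instructions, however large the pool grows, and that appending without deleting can be arbitrarily bad. They also study a cap on edits. In that analysis the pool is fixed, and the cap slows the search for a fixed optimal file.

With a growing pool the optimal file moves. What fraction of its value can a curator maintain with $m$ edits per new candidate? We give the curator every parameter on arrival, so that any loss is due to the cap.

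To our knowledge, this question has not been studied for context files or for logit assortments. For nonnegative submodular objectives, a constant number of changes per arrival gives a constant ratio (Dütting et al., 2025; Aggarwal, 2026). Under dilution, a constant ratio turns out to require a cap that is polynomial in $n$.

**Contributions.**

(i) The limiting ratio $1/k$ of randomized policies, which knowledge of the future does not improve (Section 3.1).

(ii) The ratio $\Theta(\sqrt{m/n})$ of deterministic policies (Section 3.2).

(iii) The exact limiting deterministic ratio when tokens are cheap, for a class of curves that includes logit and exponential dilution (Section 3.3).

(iv) Matching bounds on cumulative regret, and a near-optimal policy when edits can be saved (Section 4).

Table 1 gives the first steps of the staircases. Section 2 states the model, and Section 5 discusses earlier work. All proofs are in the appendix.

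*Table 1: The best guarantee as $n\to\infty$ with $m=n^\gamma$. The last two columns are for deterministic policies.*

| $\gamma$ | Randomized | Deterministic | Cheap tokens, logit | Cheap tokens, exponential |
|---|---|---|---|---|
| $(1/2,1)$ | $1/2$ | 0 | 0.500 | 0.692 |
| $(1/3,1/2)$ | $1/3$ | 0 | 0.382 | 0.537 |
| $(1/4,1/3)$ | $1/4$ | 0 | 0.318 | 0.440 |

## 2 MODEL

**Primitives.** We use the shared-dilution model of Liu et al. (2026). Instruction $i$ has value $w_i\le\bar w$, attention load $a_i\in(0,a_{\max}]$, intrinsic compliance $\theta_i\in(0,\chi a_i]$ and token cost $c_i\ge c_{\min}>0$. In a file $S$ it is followed with probability $q_i(S)=\theta_i g(A(S))<1$. Here $A(S)$, $W(S)$ and $C(S)$ are the sums of $a_i$, $w_i\theta_i$ and $c_i$ over $S$. At token price $\kappa>0$, the gross and net values are
$$R_0(S)=g(A(S))\,W(S),\qquad R(S)=R_0(S)-\kappa C(S).$$
Write $G(x)=xg(x)$ and $\bar G=\sup_{x\ge0}G(x)$. The following assumption holds throughout.

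**Assumption 1 (Dilution with finite capacity).** The curve $g:[0,\infty)\to(0,1]$ is nonincreasing and has a bounded continuous derivative, with $g(0)=1$, $g'(0)<0$ and $\bar G<\infty$.

**Density and file size.** The *density* of $i$ is $d_i=w_i\theta_i/a_i$. We choose units so that $\bar w\chi=1$, and put $n=\bar G/(\kappa c_{\min})$. Thus
$$d_i\le1,\qquad \kappa c_i\ge \bar G/n.$$
Every file has $R_0(S)\le\bar G$. Hence a file with $R(S)\ge0$ has at most $n$ instructions, which is Proposition 1 of Liu et al. We take the token budget to be at least $\bar G/\kappa$. Our policies play only files of nonnegative value, so it never binds.

**The growing pool.** Candidate $t$ arrives in epoch $t$, with all its parameters. The curator then chooses $S_t\subseteq[t]$ subject to
$$|S_t\,\triangle\,S_{t-1}|\le m,\qquad S_0=\emptyset.$$
Rejected and deleted candidates stay available, and computation is unrestricted. Let $R^\star(I)=\max_{S\subseteq I}R(S)$ and $R^\star_t=R^\star([t])$.

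**Competitive ratio.** A policy *guarantees* $\alpha$ if $\mathbb E R(S_t)\ge\alpha R^\star_t$ for every $t$ and every sequence fixed in advance. It then earns at least an $\alpha$ share of the optimal total, however sessions are distributed over epochs. Let $\mathrm{CR}_{\rm rand}(n,m)$ and $\mathrm{CR}_{\det}(n,m)$ be the suprema of the guarantees of randomized and deterministic policies.

For $k\ge2$, *regime $k$* means that $n\to\infty$ and $m=n^{\gamma+o(1)}$ for a fixed $\gamma\in(1/k,1/(k-1))$. Constants may depend on $g$, $\chi$ and $a_{\max}$, but never on the number of candidates.

## 3 TRACKING THE OPTIMAL FILE

Suppose candidates arrive in waves, each much shorter and much more valuable than the last. A later wave brings too few edits to undo what was loaded from an earlier one. The curator must therefore divide the agent's attention among the waves as they come. In regime $k$, the size bound leaves room for $k$ waves.

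### 3.1 Randomized policies

A randomized policy can bet on one time scale. Ours draws $j$ uniformly from $\{1,\dots,k\}$. Every $h^{j-1}$ epochs, it rebuilds the file from the last $h^j$ candidates, or from the whole pool if $j=k$.

**Theorem 1 (The randomized staircase).** Let $k\ge1$.

(i) If an integer $h\ge2$ satisfies $2h\le m$ and $h^k\ge n$, then
$$\mathrm{CR}_{\rm rand}(n,m)\ge\frac{1-2h/m}{k}.$$

(ii) There is a constant $K_0\ge1$ such that, for $\varepsilon\in(0,1]$ and $n\ge(K_0/\varepsilon)^{4k}m^{k-1}$,
$$\mathrm{CR}_{\rm rand}(n,m)\le \frac1k+\varepsilon.$$
This holds even if the policy knows the sequence in advance.

**Corollary 1.** In regime $k$, $\mathrm{CR}_{\rm rand}(n,m)\to1/k$. For $\max(8,\ln n)\le m\le n$, the ratio is $\Theta(\ln m/\ln n)$.

Raising the cap from $n^{0.51}$ to $n^{0.99}$ thus leaves the limiting guarantee at one half. Part (i) uses only the size bound and monotone dilution, meaning that $q_i(S)$ does not increase with $S$. So every curve in Assumption 1 is, in the limit, as hard as the general compliance model of Liu et al. with finite capacity.

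### 3.2 Deterministic policies

The guarantee above holds in expectation. A curator who needs it on every run gets much less.

**Theorem 2 (The deterministic ratio).** For $3\le m\le n$,
$$\mathrm{CR}_{\det}(n,m)=\Theta\big(\sqrt{m/n}\big).$$

The obstacle is an instruction with a large gain and a setup cost almost as large. A little dilution erases its net value. The matching policy keeps an append-only core behind a rising admission threshold, and spends its other edits on a short list that it rewrites every epoch.

### 3.3 Cheap tokens

We now exclude thin margins. Let $\mathrm{CR}^\eta_{\det}(n,m)$ be the deterministic ratio over sequences in which $\kappa c_i\le\eta\,w_i\theta_i$ for every $i$, where $0<\eta\le1$. The answer depends on the shape of the curve.

**Assumption 2 (Between logit and exponential).** The function $1/g$ is convex, and $g(x+y)\ge g(x)g(y)$ for all $x,y\ge0$.

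This covers $e^{-x}$ and $(1+x/p)^{-p}$ for every $p\ge1$. The case $p=1$ is multinomial logit. For *quotas* $x_1,\dots,x_{k-1}\ge0$, put $A_j=x_1+\dots+x_j$, and define
$$\alpha_k=\sup_{x_1,\dots,x_{k-1}}\ \min\Big\{\frac{x_1g(A_1)}{\bar G},\ \dots,\ \frac{x_{k-1}g(A_{k-1})}{\bar G},\ g(A_{k-1})\Big\}.\tag{1}$$
The $j$-th term is the share of the optimum obtained by giving load $x_j$ to wave $j$. The last term is the attention left for one final instruction.

**Theorem 3 (The staircase for cheap tokens).** Suppose Assumption 2 holds. In regime $k$, with $\eta\to0$ and $\eta=n^{-o(1)}$,
$$\mathrm{CR}^\eta_{\det}(n,m)\to\alpha_k.$$
The same limit holds for the objective $R_0$ without setup costs, when loads lie in $[\bar G/n,a_{\max}]$.

The policy gives each range of loads its own shelf. An arrival can push out instructions on its own shelf or a heavier one, but never on a lighter one. This keeps the number of edits small.

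> **Algorithm 1 (SHELF).** *Input:* positive quotas $x_1,\dots,x_{k-1}$ and a load $s$. Put $h=n^{1/k}$. In every epoch:
>
> 1. Call candidate $i$ *heavy* if $a_i\ge\bar G/h$. Otherwise assign it to the shelf $j$ with $\bar Gh^{j-1-k}\le a_i<\bar Gh^{j-k}$, and give it *weight* $a_i/x_j$.
> 2. Order all shelved candidates by decreasing density, with ties broken by arrival. The *position* of $i$ is the total weight of the candidates, up to and including $i$, that lie on its shelf or a lower-numbered one.
> 3. Let $X$ be the set of shelved candidates with position at most 1.
> 4. Play $X\cup H$, where $H$ maximizes $R_0(X\cup H)$ among sets of heavy candidates with load at most $s+a_{\max}$.

**Proposition 1 (The steps).** Suppose Assumption 2 holds.

(i) $\alpha_2=g(\bar G)$.

(ii) For $g(x)=1/(1+x)$, $\alpha_k$ is the root in $(0,1)$ of $(1-\alpha)^{k-1}=\alpha$, and $\alpha_k\sim(\ln k)/k$.

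(iii) For $g(x)=e^{-x}$, $\alpha_{k+1}=\alpha_ke^{-\alpha_k/e}$, with $\alpha_1=1$.

(iv) If $g$ is integrable, then $k\alpha_k\to\bar G^{-1}\int_0^\infty g$.

Without costs, the optimal logit assortment holds the products whose price exceeds the optimal revenue (Talluri and van Ryzin, 2004). That threshold only rises, so each product enters once and leaves at most once. Two edits per arrival *on average* therefore maintain the exact optimum. Yet a hard cap of $n^{0.99}$ edits limits a deterministic policy to one half.

## 4 REGRET AND SAVED EDITS

**Cumulative loss.** The ratio measures the worst epoch, and a bad file is repaired once the pool stops improving. We therefore also consider $\mathrm{Reg}_T=\sum_{t\le T}(R^\star_t-\mathbb ER(S_t))$. Since $R^\star_t$ is nondecreasing and bounded, one might expect this sum to stay bounded as $T$ grows.

**Theorem 4 (Regret without learning).** There is a constant $c_0>0$ such that, for $1\le m\le c_0n$ and a known horizon $T\ge n$, the minimax regret is $\Theta(\sqrt{Tn/m})$. A deterministic policy attains this order. The lower bound holds for randomized policies that know the sequence in advance.

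The reason is that two very different files can take turns being slightly better, while every route between them passes through poor files.

**Saving edits.** Now let the reviewer carry unused edits forward, so that only their running total is capped.

**Proposition 2 (Saved edits suffice).** For $\varepsilon\in(0,1/2)$, a deterministic policy has $R(S_t)\ge(1-2\varepsilon)R^\star_t$ and makes $O(t\,\varepsilon^{-1}\ln(1/\varepsilon))$ edits in the first $t$ epochs, for every $t$.

This needs only monotone dilution, and the allowance does not depend on $n$.

## 5 RELATED WORK

**Context curation and assortments.** The value model, the size bound and the edit cap are due to Liu et al. (2026). Their edit-cap term is the cost of trying unknown candidates from a fixed pool. Davis, Topaloglu and Williamson (2015) introduce products from a known set, one per period, without removal. Dong et al. (2020) bound the switches needed to learn a fixed logit model. These works do not track the optimum of a growing pool.

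**Consistent maximization.** Our protocol is that of consistent submodular maximization (Dütting et al., 2024), with removals counted as edits. With a constant number of changes, the best randomized ratio for monotone objectives is $2/3$ (Dütting et al., 2025), and $2-\sqrt2$ with polynomially many queries (Fu, Zhang and Tao, 2026). The closest result is the tight ratio $1/4$ for nonnegative non-monotone objectives (Aggarwal, 2026). Dilution is not submodular, so those algorithms do not apply. We show that no positive constant is achievable with a constant cap, and find how the ratio depends on the cap.

**Borrowed techniques.** Waves of decreasing size and increasing value appear in the impossibility proof of Aggarwal (2026), who adapts Buchbinder, Feldman and Schwartz (2019). Our randomized policy combines the geometric windows of Bentley and Saxe (1980) with the randomly timed transitions of Dütting et al. (2025). The rising threshold in Theorem 2 follows online knapsack policies (Zhou, Chakrabarty and Lukose, 2008). Balkanski et al. (2026) force an algorithm through a poor halfway state, as we do in Theorem 4.

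**Amortized changes.** Buchbinder, Naor and Wajc (2025, Lemma B.2) maintain a $(1-\varepsilon)$-approximation to a nonnegative subadditive objective with $O(\varepsilon^{-1}\log(n/\varepsilon))$ amortized changes, for solutions of size $n$. Proposition 2 is a variant for our objective with no dependence on $n$.

## 6 CONCLUSION

An edit cap limits the value of a context file even when nothing has to be learned. For randomized policies, and for deterministic policies with cheap tokens, the limit is set by the number of time scales between the cap and the file size. In the worst case, letting a reviewer save a constant allowance is worth more than raising a hard cap to $n^{0.99}$.

These are worst-case results, and we have not measured how often real pools behave this way. We do not determine the limits at the boundaries $\gamma=1/k$, or the steps for curves outside Assumption 2. For $8\le m<\ln n$, our randomized bounds differ by a factor of up to $O(\ln\ln n)$. The exact randomized ratio with cheap tokens is also open.

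## A PROOFS FOR SECTION 3

Put $\Lambda=\sup|g'|$ and $\ell=|g'(0)|/2$. Fix $0<a_0<\min(1,a_{\max},1/\chi)$ such that $g\ge1/2$ and $g'\le-\ell$ on $[0,2a_0]$. Then $\Gamma=\sup_{x>0}G(x)/(1-g(x))$ is finite.

All hard instances have $\theta_i=\chi a_i$ and $a_i\le a_0$. Any density in $[0,1]$ is then admissible, so only the setup costs need checking.

Deleting all instructions with $w_i\le0$ from a file never lowers its value. Our policies and benchmarks therefore ignore them. For the others, the *contribution* $w_iq_i(S)-\kappa c_i$ does not increase as $S$ grows.

**Lemma A.1.** (i) $R(S\cup S')\le R(S)+R(S')$ for disjoint $S,S'$. Hence $R^\star(I\cup I')\le R^\star(I)+R^\star(I')$ for all $I,I'$. (ii) If a file is optimal within some set of candidates, each of its subsets has nonnegative value.

*Proof.* Part (i) follows by comparing contributions. In an optimal file every contribution is nonnegative, since deleting a negative one would raise the value. Passing to a subset does not lower the remaining contributions. ∎

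### A.1 Randomized policies

*Proof of Theorem 1(i).* Draw $j$ uniformly from $\{1,\dots,k\}$, and then a uniform residue modulo $h^{j-1}$. Epochs with this residue are *checkpoints*. At a checkpoint, the target becomes an optimal file of the last $h^j$ candidates, or of the whole pool if $j=k$. Starting in that epoch, move to the target with $m$ edits per epoch, removals first.

Every target has at most $h^j$ members; for $j=k$ this is the size bound. A move needs at most $2h^j\le mh^{j-1}$ edits, so it ends before the next checkpoint. Every played file is a subset of a target and has nonnegative value.

Fix $t$. Let $I_j$ hold the candidates $i\le t$ with $h^{j-1}\le t-i+1\le h^j$, with no upper limit for $j=k$. These sets cover $[t]$.

Condition on a level $j$ with $I_j\ne\emptyset$, and let $t_0\le t$ be the last checkpoint. Then $t-t_0+1$ is uniform on $\{1,\dots,h^{j-1}\}$, and the window used at $t_0$ contains $I_j$. The move is unfinished at $t$ only if $m(t-t_0+1)<2h^j$, which has probability at most $2h/m$. By Lemma A.1,
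$$\mathbb ER(S_t)\ge\frac{1-2h/m}{k}\sum_{j}R^\star(I_j)\ge\frac{1-2h/m}{k}R^\star_t.\qquad∎$$

*Proof of Theorem 1(ii).* *Instance.* Put $\delta=\varepsilon\ell/(10\Lambda)\le1/20$ and $M=\lceil2m/\delta\rceil\le3m/\delta$. For $j=1,\dots,k$, wave $j$ has $M^{k-j}$ identical candidates. They have total load $s_j=a_0\delta^j$, density $D_j=\delta^{3(k-j)}$, and setup cost $D_jg(2s_j)$ per unit of load. Each setup cost is at least $a_0\delta^{3k}M^{1-k}/2$, which is at least $\bar G/n$ if $K_0$ is large enough.

Let $t_j$ be the last epoch of wave $j$. Put $V_j=D_js_j^2$, so that $V_{j-1}=\delta V_j$. Loading wave $j$ alone shows that $R^\star_{t_j}\ge\ell V_j$.

*Contributions.* If a file of load $A$ holds a fraction $u$ of wave $j$, that wave contributes $uD_js_j\,(g(A)-g(2s_j))$. This is at most $2\Lambda uV_j$. It is at most $R^\star_{t_j}$, because these instructions are worth at least as much alone. It is at most zero if $A\ge2s_j$.

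*Counting.* Fix any sequence of files that obeys the cap. Let $J$ be the first wave of which the file holds a fraction at least $3\delta$ at the wave's last epoch, with $J=\infty$ if there is none. At most $2M^{k-J-1}$ epochs follow $t_J$, so at most $\delta M^{k-J}$ edits remain. Every later file therefore has load at least $2\delta s_J$, which is at least $2s_j$ for all $j>J$.

Hence wave $j$ contributes to $R(S_{t_j})/R^\star_{t_j}$ at most $6\Lambda\delta/\ell$ if $j<J$, at most 1 if $j=J$, and at most 0 if $j>J$. Earlier waves add at most $2\Lambda\sum_{l<j}V_l/(\ell V_j)\le4\Lambda\delta/\ell$. So
$$\sum_{j=1}^k\frac{R(S_{t_j})}{R^\star_{t_j}}\le1+\frac{10k\Lambda\delta}{\ell}=1+k\varepsilon.$$
After taking expectations, some term is at most $1/k+\varepsilon$. ∎

*Proof of Corollary 1.* In regime $k$, we have $h=\lceil n^{1/k}\rceil=o(m)$ and $m^{k-1}=o(n)$, so both parts of Theorem 1 apply.

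For the second claim, use (i) with $h=\lfloor m/4\rfloor$ and $k=\lceil\ln n/\ln h\rceil$. Use (ii) with $\varepsilon=1/\ln n$, so that $K_0/\varepsilon\le m^b$ for $b=1+\ln K_0$, and with $k=\lfloor\ln n/((4b+1)\ln m)\rfloor$. If this $k$ is zero, the trivial bound 1 suffices. ∎

### A.2 Deterministic policies

*Proof of Theorem 2.* Put $\sigma=\sqrt{m/n}$.

*Impossibility.* We may assume that $\sigma$ is below a small constant. Present $K=\lceil\sqrt{mn}\rceil$ candidates with load $a_0/K$, with $w_i\theta_i=4\bar G/n$, and with setup cost $\bar G/n$. Their density is at most $8\bar G\sigma/a_0\le1$. Loading all of them gives $R^\star_K\ge K\bar G/n$.

Suppose the policy holds $z$ of them. If $z<2m$, its ratio is at most $4z/K\le8\sigma$.

Otherwise put $y=za_0/(2K)$. Present one more candidate with load $a_0$, density 1 and setup cost $a_0g(a_0+y)\ge a_0/2\ge\bar G/n$. Alone it is worth at least $\ell a_0y$. The next file holds between $z/2$ and $3z/2$ old candidates. Their load is at least $y$, so the new one contributes at most zero. The ratio is at most
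$$\frac{6z\bar G/n}{\ell a_0y}=\frac{12\bar GK}{\ell a_0^2n}=O(\sigma).$$

*Policy.* Write $U(S)=W(S)-\kappa C(S)$ and $m'=\lfloor(m-1)/2\rfloor\ge m/4$. Keep a core $X$, initially empty. Append candidate $t$ to $X$ if $a_t\le\sigma$ and
$$\frac{U(\{t\})}{a_t}\ge\tau:=4\Lambda\sigma+\frac{U(X)}{\sigma}.$$
Play $X\cup H$, where $H\subseteq[t]\setminus X$ maximizes $R(X\cup H)$ subject to $|H|\le m'$. This takes at most $1+2m'\le m$ edits. Fix $t$ and put $v=R(S_t)\ge R(X)$.

*Step 1 (the core).* The rule gives $U(X)\ge4\Lambda\sigma A(X)$, hence $\tau\ge4\Lambda(\sigma+A(X))$. Appending a load $a\le\sigma$ to a core of load $A$ raises $U$ by at least
$$4\Lambda a(\sigma+A)\ge2\Lambda\big((A+a)^2-A^2\big).$$
So $U(X)\ge2\Lambda A(X)^2$. Since $W(X)\le A(X)$, we get $R(X)\ge U(X)-\Lambda A(X)^2\ge U(X)/2$. Therefore
$$U(X)\le2v,\qquad 2\Lambda A(X)\le v/\sigma.\tag{2}$$

*Step 2 (outside the core).* For $H$ disjoint from $X$, the Lipschitz bound on $g$ gives
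$$R(X\cup H)\ge R(X)+R(H)-2\Lambda A(X)A(H).$$
By (2), $R(H)\le v+A(H)v/\sigma$ whenever $|H|\le m'$. Split any $Y\subseteq[t]\setminus X$ into such groups. Lemma A.1 gives
$$R(Y)\le\big(\lceil|Y|/m'\rceil+A(Y)/\sigma\big)\,v.\tag{3}$$

*Step 3 (a benchmark of bounded load).* Put $s_0=1+a_{\max}$. We find a subset $S$ of an optimal file with $A(S)\le s_0$ and $R(S)=\Omega(R^\star_t)$. If the optimal file has load $A\le s_0$, take all of it.

Otherwise sort it by decreasing contribution per unit of load, and let $S$ be the shortest prefix of load at least 1. Then $g(A)W(S)-\kappa C(S)\ge R^\star_t/A$. As $g(A(S))\ge g(s_0)\ge g(A)$,
$$R(S)\ge\frac{g(s_0)}{g(A)}\big[g(A)W(S)-\kappa C(S)\big]\ge\frac{g(s_0)}{\bar G}R^\star_t.$$

*Step 4 (splitting the benchmark).* Split $S$ into $S\cap X$, the set $Y_1$ of members with load above $\sigma$, and the rest $Y_2$. By Lemma A.1, it suffices to show that each part has value $O(v/\sigma)$.

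First, $R(S\cap X)\le U(X)\le2v$. Second, $|Y_1|\le s_0/\sigma$, so (3) bounds $R(Y_1)$.

The members of $Y_2$ failed the threshold, which never falls, so $U(Y_2)\le\tau A(Y_2)$. If $\tau\ge8\Lambda\sigma$, then $\tau\le2U(X)/\sigma\le4v/\sigma$, and $R(Y_2)\le4s_0v/\sigma$.

If $\tau<8\Lambda\sigma$, we use $R(Y_2)\ge0$ from Lemma A.1(ii). With $A=A(Y_2)$, it gives
$$(1-g(A))W(Y_2)\le U(Y_2)\le\tau A,\qquad\text{hence}\qquad \kappa C(Y_2)\le g(A)W(Y_2)\le\tau\Gamma.$$
So $|Y_2|\le8\Lambda\Gamma\sigma n/\bar G=O(m/\sigma)$, and (3) finishes the proof. ∎

### A.3 Cheap tokens

Write $\phi=1/g$. Assumption 2 and $\phi(0)=1$ give
$$\phi(x)+\phi(y)-1\le\phi(x+y)\le\phi(x)\phi(y).\tag{4}$$
Also $G$ is quasi-concave, because $\{x:x\ge b\phi(x)\}$ is an interval for every $b\ge0$.

*Proof of Theorem 3.* *Impossibility.* Fix $\delta\in(0,a_0)$ and $s$ with $G(s)\ge(1-\delta)\bar G$. Put $M=\lceil2m(1+s)/\delta\rceil$. Wave $j<k$ has $M^{k-j}$ identical candidates with total load $s$ and density $D_j=\delta^{k+1-j}$. Wave $k$ is one candidate with load $\delta$ and density 1. All setup costs equal $\bar G/n$.

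Every load is at most $\delta$. Every candidate has $w_i\theta_i\ge n^{-\gamma(k-1)-o(1)}$, and $\gamma(k-1)<1$. So $\kappa c_i\le\eta w_i\theta_i$ for large $n$.

For $j<k$, let $y_j$ be the load of wave $j$ that the policy holds when that wave ends. Put $x_j=\max(y_j-\delta,0)$. Later edits remove at most $2ms/M\le\delta$ of this load. From the end of wave $j$ on, the file therefore has load at least $A_j$.

Instructions of density at most $d$ contribute at most $d\bar G$ to any file. So the ratios at the end of wave $j<k$ and of wave $k$ are at most
$$\frac{x_jg(A_j)+\delta+\delta\bar G}{G(s)-\eta s}\qquad\text{and}\qquad\frac{g(A_{k-1})+\delta\bar G}{g(\delta)-\eta}.$$
By (1), either $x_jg(A_j)\le\alpha_k\bar G$ for some $j$, or $g(A_{k-1})\le\alpha_k$. Letting $n\to\infty$ and then $\delta\to0$ bounds the limit superior by $\alpha_k$.

*Policy.* Fix $0<\alpha<\alpha_k$, $\delta\in(0,1)$, and $s$ with $G(s)\ge(1-\delta)\bar G$. Run SHELF with quotas that satisfy
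$$\phi(A_j)\le\frac{x_j}{\alpha\bar G}\quad(j<k),\qquad\phi(A_{k-1})\le\frac1\alpha.\tag{5}$$
Constants below may depend on these choices. Since $a_i\ge w_i\theta_i\ge\bar G/n$, every candidate is heavy or lies on a shelf. Since $x_j\ge\alpha\bar G$, every weight is at most $\bar\omega=1/(\alpha h)$. Put $\alpha'=\alpha-\bar\omega$, which is positive for large $n$.

*Step 1 (edits).* Positions never fall, so only the new candidate can enter $X$. Suppose it has weight $\omega$ and lies on shelf $j$. Any candidate that leaves $X$ lies on a shelf $l\ge j$ and had position in $(1-\omega,1]$.

Positions on shelf $l$ are at least $\bar Gh^{l-1-k}/x_l$ apart, while $\omega\le\bar Gh^{j-k}/x_j$. So at most $1+hx_l/x_j$ candidates leave that shelf. Also $|H|\le(s+a_{\max})h/\bar G$. An epoch thus takes $O(h)$ edits, and $h=o(m)$.

*Step 2 (the shelves).* We show that, in every epoch,
$$g(A(X))\ge\alpha,\qquad R_0(X)\ge\alpha'R_0(S')\ \text{ for every set $S'$ of shelved candidates.}\tag{6}$$
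Let $P$ be the longest prefix of the density order with total weight at most 1. Then $P\subseteq X$. Let $u_j$ be its weight on shelf $j$, and let $u=\sum_ju_j$.

The weight of $X$ on shelf $j$ is at most $1-\sum_{l<j}u_l$. This is clear if all these members lie in $P$. Otherwise the position of the last one counts all of them, and also all of $P$ on lower shelves. Summing over shelves gives
$$A(X)\le\sum_jx_j\Big(1-\sum_{l<j}u_l\Big)=(1-u)A_{k-1}+\sum_ju_jA_j.\tag{7}$$
In particular $A(X)\le A_{k-1}$, which proves the first part of (6).

Let $d$ be the density of the first shelved candidate outside $P$, with $d=0$ if there is none. Put $F=\sum_{i\in P}a_i(d_i-d)\ge0$. Every shelved set $S'$ has $W(S')\le F+dA(S')$, so $R_0(S')\le F+d\bar G$.

If $d>0$, then $1-u\le\bar\omega$. Apply convexity of $\phi$ to (7), and use (5) and $A(P)=\sum_ju_jx_j$:
$$\phi(A(X))\le\frac{\bar\omega}{\alpha}+\frac{A(P)}{\alpha\bar G}.$$
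This implies $g(A(X))A(P)\ge\alpha'\bar G$. So, whether or not $d>0$,
$$R_0(X)\ge g(A(X))\,\big(F+dA(P)\big)\ge\alpha'(F+d\bar G),$$
which proves (6).

*Step 3 (a benchmark of bounded load).* Let $S^\circ$ maximize $R_0$ over the pool. If its load is at most $s+a_{\max}$, put $S=S^\circ$. Otherwise let $S$ be its shortest prefix, in decreasing density, with load at least $s$.

In the second case the mean density does not fall, and quasi-concavity gives
$$G(A(S))\ge\min\{G(s),G(A(S^\circ))\}\ge(1-\delta)G(A(S^\circ)).$$
In both cases $A(S)\le s+a_{\max}$ and $V:=R_0(S)\ge(1-\delta)R_0(S^\circ)$.

*Step 4 (heavy candidates).* We show that $R_0(S_t)\ge\alpha'V$. Put $V'=R_0(X)/\alpha'$. If $V\le V'$, the choice $H=\emptyset$ suffices.

Otherwise split $S$ into its shelved part $S'$ and its heavy part $H$, which is an allowed choice for SHELF. By (6), $W(S')\le V'\phi(A(S'))$. By the left side of (4),
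$$\begin{aligned}W(H)&=V\phi(A(S))-W(S')\\&\ge V\phi(A(H))-V+(V-V')\phi(A(S'))\ \ge\ V\phi(A(H))-V'.\end{aligned}$$
Now $W(X)=\alpha'\phi(A(X))V'$ and $\alpha'\phi(A(X))\le1$. With the right side of (4),
$$W(X)+W(H)\ge\alpha'\phi(A(X))\big(V'+W(H)\big)\ge\alpha'V\phi(A(X\cup H)).$$
Hence $R_0(S_t)\ge R_0(X\cup H)\ge\alpha'V$.

*Step 5 (setup costs).* The played file has load at most $A_{k-1}+s+a_{\max}$. So $\kappa C(S_t)\le\eta W(S_t)=O(\eta)R_0(S_t)$. Since $R^\star_t\le R_0(S^\circ)$, SHELF guarantees $(1-O(\eta))(1-\delta)\alpha'$. Let $n\to\infty$, and then $\delta\to0$ and $\alpha\to\alpha_k$.

*Without setup costs.* Steps 1–4 use the costs only through $a_i\ge\bar G/n$, and the hard instance has this floor. Both arguments therefore apply to $R_0$, with $\eta=0$ in the ratios. ∎

*Proof of Proposition 1.* (i) By (1), $\alpha_2=\sup_xg(x)\min(x/\bar G,1)$. On $[\bar G,\infty)$ the maximum is $g(\bar G)$. On $[0,\bar G]$ the maximum of $G$ is below $\bar G$. So for $x<\bar G$ there is $y>\bar G$ with $G(y)>G(x)$. Quasi-concavity gives $G(x)\le G(\bar G)=\bar Gg(\bar G)$.

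(ii) Here $\bar G=1$. Put $A_0=0$ and $r_j=g(A_j)/g(A_{j-1})$; these range freely over $(0,1]$. Then $x_jg(A_j)=1-r_j$ and $g(A_{k-1})=\prod_jr_j$. So $\alpha\in(0,1)$ is attainable in (1) exactly when $(1-\alpha)^{k-1}\ge\alpha$. The root tends to zero and satisfies $k\alpha_k\sim\ln(1/\alpha_k)$, which gives $\alpha_k\sim(\ln k)/k$.

(iii) Here $\bar G=1/e$. Fixing $x_1=x$ multiplies all later terms of (1) by $e^{-x}$. So $\alpha_{k+1}=\sup_xe^{-x}\min(ex,\alpha_k)$, which is attained at $x=\alpha_k/e$.

(iv) Since $\sum_jx_jg(A_j)\le\int_0^\infty g$, we have $(k-1)\alpha_k\bar G\le\int_0^\infty g$. Conversely, fix $A>0$ and cut $[0,A]$ into $k-1$ intervals with equal integrals of $g$. Their lengths $x_j$ tend to zero uniformly, so $x_jg(A_j)=(1-o(1))k^{-1}\int_0^Ag$. For large $k$ the term $g(A)$ is not the minimum in (1). Let $k\to\infty$ and then $A\to\infty$. ∎

## B PROOFS FOR SECTION 4

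*Proof of Theorem 4.* *Policy.* Keep a target, initially empty. When the file equals the target and $R^\star_t$ exceeds its value by more than $\varepsilon$, make a current optimal file the target. Move to it, removals first.

There are at most $\bar G/\varepsilon$ moves, each lasting at most $\lceil2n/m\rceil$ epochs. By Lemma A.1(ii), each of these epochs loses at most $\bar G$. Every other epoch loses at most $\varepsilon$. With $\varepsilon=\bar G\sqrt{\lceil2n/m\rceil/T}$, the regret is at most $2\bar G\sqrt{T\lceil2n/m\rceil}$.

*A preferred load.* For the lower bound, let $f(x)=x\,(g(x)-g(2s))$. As $s\to0$, $f(sz)/(s^2|g'(0)|)\to z(2-z)$ uniformly on $[0,2]$. Also $f\le0$ beyond $2s$. Fix $s<a_0/2$ so small that all maximizers of $f$ lie in $[0.99s,1.01s]$, and let $x^*$ be one of them.

The closed set $Z=\{x\ge0:|x-x^*|\ge x^*/12\}$ contains no maximizer, and $f(x)/x\to-g(2s)<0$ as $x\to\infty$. So there is $\Delta\in(0,x^*/4]$ with
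$$f(x)+2\Delta x/x^*\le f(x^*)-\Delta\qquad(x\in Z).\tag{8}$$

*Instance.* Put $K=\lfloor x^*n/(8\bar G)\rfloor$. As $\bar G\ge x^*/2$, we have $K\le n/4$. Choose $c_0$ so that $K\ge6m$ and $n\ge64m$.

First present $K$ identical *fillers* of total load $x^*/4$. Then run $J=2\lceil\sqrt{Tm/n}\rceil\le4\sqrt{Tm/n}$ phases of $D=\lfloor T/(2J)\rfloor\ge1$ epochs each. Phase $p$ opens with a *leader*, of load $x^*$ if $p$ is odd and $3x^*/4$ if $p$ is even.

Fillers and leaders have density 1 and setup cost $g(2s)$ per unit of load, except that leader $p$ gets a rebate of $p\Delta/J$. Every setup cost is at least $x^*/(8K)\ge\bar G/n$. All other candidates have density zero. We may assume they are never loaded, since omitting them lowers no value and adds no edit.

*Losses.* A file of load $x$ has value $f(x)$ plus its rebates, and holds at most $2x/x^*$ leaders. In phase $p$ we have $R^\star_t\ge f(x^*)+p\Delta/J$. By (8), an epoch of a phase loses at least $\Delta$ if the load lies in $Z$.

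A load outside $Z$ requires exactly one leader, with fewer than $K/3$ fillers if it is odd and more than $2K/3$ if it is even. To lose less than $\Delta/J$ in phase $p$, that leader must be leader $p$.

Pair each odd phase with the next. There are two cases.

- One phase of the pair loses at least $\Delta/J$ in every epoch. Then the pair loses at least $D\Delta/J\ge\Delta n/(64m)$.
- Otherwise the number of fillers passes from below $K/3$ to above $2K/3$ within the pair. It lies between these values for at least $K/(3m)-1\ge K/(6m)$ epochs, and each of them loses at least $\Delta$.

So each of the $J/2$ pairs loses $\Omega(n/m)$, for every sequence of files that obeys the cap. No epoch has negative loss, so the total is $\Omega(\sqrt{Tn/m})$. ∎

*Proof of Proposition 2.* Let $t_1$ be the first epoch with $R^\star_t>0$, and let $t_{j+1}$ be the first with $R^\star_t>(1+\varepsilon)R^\star_{t_j}$. Put $t_j=0$ for $j\le0$, and $r=\lceil\ln(1/\varepsilon)/\ln(1+\varepsilon)\rceil$. At $t_j$, switch to an optimal file of the candidates in $(t_{j-r},t_j]$. Make no other edits.

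By Lemma A.1, this file is worth at least $R^\star_{t_j}-R^\star_{t_{j-r}}\ge(1-\varepsilon)R^\star_{t_j}$. Until the next switch, the ratio is at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$.

A candidate in $(t_{j-1},t_j]$ can be edited only at $t_j,\dots,t_{j+r}$. So the first $t$ epochs use at most $(r+1)t$ edits. ∎
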